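\documentclass[10pt,a4paper]{article}
\usepackage{amssymb,mathtools}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\pmin}{p_{\min}}
\newcommand{\pmax}{p_{\max}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\labelenumi}{(\roman{enumi})}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newenvironment{Proof}{\par\noindent\textit{Proof}\ }{\hfill$\Box$\par\medskip}

\begin{document}
\title{Inter-Coder Reliability for Items of Unequal Difficulty:\\
Sharp Limits of the Model-based Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Schuster's model a coder recognizes the true category of an item with probability $\beta$
and otherwise guesses from a fixed distribution. Three coders determine $\beta$, unless all items
have the same true category. This result presupposes that all items are equally difficult.

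In this note we let $\beta$ vary with the item and ask how accurately its mean can be estimated
from $R\ge2$ coders and $N$ items. No finite number of coders determines it in general. For a known
positive guessing distribution on $m\ge3$ categories the minimax absolute error tends to exactly
$1/(2R^2)$ as $N\to\infty$, against order $1/R$ for two categories. For uniform guessing with
$R\le m=N^{o(1)}$ we find the error up to a factor $1+o(1)$: it reaches its limit at $N=4^R$, to
exponential order. For uniform guessing with $N\ge m^{30}$ and arbitrary $R$ it has order
\[
 \frac1{R^2}+\frac1{R\log N}+\frac1{\sqrt{mR\log^3N}}.
\]
Both results are special cases of theorems for non-uniform guessing.

We also show that for large $N$ the guessing distribution need not be known, if $4\le R\le N$ and
every category contains enough items of intermediate difficulty.
\end{abstract}

\section{Introduction}

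When several coders sort items into nominal categories, their agreement is commonly summarized by a
chance-corrected coefficient such as Cohen's $\kappa$ \cite{Cohen}. Schuster \cite{Schuster} defines
reliability as a model parameter instead. A coder recognizes the true category with probability
$\beta$, and otherwise draws a category from an \textit{a priori} distribution $p$. For uniform $p$
this is the model of Perreault and Leigh \cite{PL}. Schuster's main theorem allows $p$ to be unknown.
It recovers $\beta$ from the expected coincidences of three coders if at least two categories occur
as true categories, and from those of two coders if at least three occur.

Here $\beta$ is the same for every item. Schuster discusses letting it depend on the category, and
sets this aside because several numbers would have to be reported. Other models do let difficulty
vary. Aickin \cite{Aickin} separates easy from hard items. Moss \cite{Moss} admits variable skills
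and relates the classical coefficients to a ``knowledge coefficient'', which in our setting is the
mean of $\beta^2$. The number which keeps Schuster's interpretation, the probability that a rating is
made with certainty, is the mean $\bar\beta$ itself. We determine how far his theorem extends to it.

Exact identification fails. For every number $R$ of coders we construct two populations of items whose
ratings have the same distribution and whose mean reliabilities differ by $1/R^2$
(Proposition~\ref{prop:example}). If $p$ is known and positive on at least three categories, this
example is the worst possible. Theorem~\ref{thm:sharp} proves this. It also gives the exact asymptotic
error when $R$ grows with the number $N$ of items, provided that the guessing odds are
$o(R^{-1}\log N)$ and no guessing probability is polynomially small in $N$.
Theorem~\ref{thm:rate} gives the order of the error for every $R\ge2$, including its dependence on
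$p$, if the entries of $p$ are at least $N^{-1/30}$ and bounded away from $1$.
Theorem~\ref{thm:unknown} dispenses with the knowledge of $p$, for $4\le R\le N$ and under a
regularity condition on the items.

The closest statistical results concern mixtures of binomial distributions. Tian, Kong and Valiant
\cite{TKV} and Vinayak et al.\ \cite{VKVK} estimate the mixing distribution with Wasserstein error of
order $1/R+(R\log N)^{-1/2}$ over a wide range of $R$. Lin et al.\ \cite[Theorem 3.3]{Lin} show that
this order, together with a sampling term $N^{-1/2}$, is optimal for the mean of a function with a
kink. For known $p$ the reliability of an item is a sum of such functions, so these bounds apply, and
for two categories they settle the question. For three or more categories they are not optimal: with
$p$ fixed, the true order is $R^{-2}+(R\log^3N)^{-1/2}$. Thus the difference between two and three
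categories, which in \cite{Schuster} amounts to one coder, becomes a difference in the exponent of $R$.

We follow the method of polynomial approximation and moment matching of Lepski, Nemirovski and
Spokoiny \cite{LNS} and Cai and Low \cite{CL}. Using the polynomial only in a window selected by
independent data is a device of \cite{CL,JVHW,WY}. Two facts particular to the coder model are
responsible for the new rates. A single coder who knows the answer can look exactly like one who
guesses. On the other hand, with three categories all higher powers of the reliability can be
estimated separately for each true category.

\section{The Model}

Let $C$ be a set of $m$ categories, and let $R\ge2$ coders rate $N$ items. Item $k$ has a true
category $\gamma(k)\in C$ and a reliability $\beta_k\in[0,1]$. The \textit{a priori} distribution
$p=(p_c)_{c\in C}$ has smallest entry $\pmin>0$ and largest entry $\pmax$. The ratings $X_{i,k}$ are
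independent, and $X_{i,k}$ has the distribution
\begin{equation}\label{eq:model}
 q_k=(1-\beta_k)\,p+\beta_k\,\delta_{\gamma(k)}.
\end{equation}
Here $\delta_c$ is the point mass at $c$, with entries $\delta_{c,c'}$. The model of \cite{Schuster}
is the case of constant $\beta_k$. We define the \textit{mean reliability} and its \textit{minimax
error} by
\[
 \bar\beta=\frac1N\sum_{k=1}^N\beta_k,\qquad
 r(N,R,p)=\inf_{\hat\beta}\ \sup_{(\beta_k),\gamma}\ \E|\hat\beta-\bar\beta|,
\]
where $\hat\beta$ ranges over all functions of the ratings.

Two points of this definition call for comment. First, the items are fixed, as in \cite{Schuster}. If
they are a random sample and the population mean is wanted, an error of at most $1/(2\sqrt N)$ has to
be added.

Second, $\hat\beta$ may depend on $p$, which makes lower bounds stronger. If $p$ is unknown, some
condition on the items is needed even for constant $\beta_k$ \cite[Proposition 1]{Schuster}. We call a
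model \textit{$\eta$-regular}, for $\eta>0$, if
\begin{equation}\label{eq:regular}
 p_c\ge\eta\quad\text{and}\quad
 \frac1N\sum_{k:\,\gamma(k)=c}\beta_k^3(1-\beta_k)\ge\eta\qquad\text{for all }c\in C.
\end{equation}
This condition is used only where $p$ is unknown.

Logarithms are natural, and $K$ denotes absolute constants which may change from line to line. For a
polynomial, $\|f\|$ is its maximum modulus on $[0,1]$. We write $T_d$ for the Chebyshev polynomials and
$B_{n,j}(t)=\binom nj t^j(1-t)^{n-j}$ for the Bernstein polynomials.

\section{Inter-Coder Agreement}

We begin with three relations which are used repeatedly. For a single item we write $t$ for its
reliability, $\gamma$ for its true category and $q=(1-t)p+t\delta_\gamma$.

For $c'\ne c$ consider the linear form $\ell_{c,c'}(q)=q_c-p_cq_{c'}/p_{c'}$. It equals $t$ if
$\gamma=c$, equals $-tp_c/p_{c'}$ if $\gamma=c'$, and vanishes otherwise. If $m\ge3$, we fix for each
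$c$ two further categories $c'\ne c''$ and obtain
\begin{equation}\label{eq:square}
 \ell_{c,c'}(q)\,\ell_{c,c''}(q)=t^2\delta_{c,\gamma}.
\end{equation}
Next, $T_d(1)=1$ and $T_d'(1)=d^2$. So for $d\ge2$ there is a polynomial $h$ of degree $d-2$ with
\begin{equation}\label{eq:h}
 t^2h(t)=t+\frac{T_d(1-2t)-1}{2d^2}.
\end{equation}

Finally, by a \textit{population} we mean a distribution of $(t,\gamma)$. Draw the $N$ items
independently from one of two populations, in both of which $t\le t^*$. Suppose that the means
$\mu_0,\mu_1$ of $t$ differ by $\Delta$, and that the two laws of all ratings have total variation
distance $\alpha$. Then $\E_0|\hat\beta-\mu_0|+\E_1|\hat\beta-\mu_1|\ge\Delta(1-\alpha)$ for every
$\hat\beta$, and $\E_i|\bar\beta-\mu_i|\le t^*/\sqrt N$. This gives Le Cam's bound in the form
\begin{equation}\label{eq:lecam}
 r(N,R,p)\ge\frac\Delta2(1-\alpha)-\frac{t^*}{\sqrt N}.
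\end{equation}

All our populations are built from the following two measures, which are the dual form of Markov's
inequality for the derivative of a polynomial at an endpoint.

\begin{proposition}\label{prop:nu}
Let $d\ge2$ and $t_j=\sin^2(j\pi/2d)$ for $0\le j\le d$. There are probability measures $\nu_0$ on the
$t_j$ with even $j$ and $\nu_1$ on those with odd $j$ such that
\begin{equation}\label{eq:nu}
 \int f\,d(\nu_1-\nu_0)=\frac{f'(0)}{d^2}\qquad\text{for all polynomials $f$ of degree at most }d.
\end{equation}
\end{proposition}

\begin{Proof}
Lagrange interpolation gives $f'(0)=\sum_ja_jf(t_j)$, where
\[
 a_0=-\sum_{i\ge1}\frac1{t_i},\qquad a_j=\frac1{t_j}\prod_{i\ne0,j}\frac{t_i}{t_i-t_j}\quad(j\ge1).
\]
So $a_j$ has the sign $(-1)^{j-1}$. Taking $f=1$ shows $\sum a_j=0$. Taking $f(t)=T_d(1-2t)$, for which
$f(t_j)=(-1)^j$, shows $\sum|a_j|=2d^2$. Hence we may give $t_j$ the mass $|a_j|/d^2$.
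\end{Proof}

\begin{proposition}\label{prop:example}
Let $d=R$. For $i=0,1$ let $t$ have the law $\nu_i$, and let $\gamma$ be independent of $t$ with law
$p$. The mean reliabilities of these two populations differ by $1/R^2$, but the $R$ ratings of an item
have the same joint law in both. Moreover $r(N,R,p)\ge1/(2R^2)$ for every $N$.
\end{proposition}

\begin{Proof}
The difference of the means is \eqref{eq:nu} with $f(t)=t$. Let $Z$ be the number of coders who
recognize the item. Given $t$ and $Z=j$, a uniformly chosen set of $j$ coders reports one common draw
from $p$, and the other coders report independent draws from $p$. This conditional law does not
involve $t$, and it is $p^{\otimes R}$ both for $j=0$ and for $j=1$. So the ratings arise from
$\max(Z,1)$ by a randomization which does not depend on the law of $t$. For $j\ge2$ we have
$B_{R,j}'(0)=0$. Hence $\Prob(Z=j)=\int B_{R,j}\,d\nu_i$ does not depend on $i$, and neither does the
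law of the ratings.

By \eqref{eq:lecam}, $r(nN,R,p)\ge1/(2R^2)-(nN)^{-1/2}$ for all $n\ge1$. Averaging an estimator over $n$
blocks of $N$ items shows $r(nN,R,p)\le r(N,R,p)$. Now let $n\to\infty$.
\end{Proof}

With finitely many items, the measures of a degree $d<R$ may already be indistinguishable. To find the
critical degree, define for real $0\le d\le R$
\[
 J(d)=\sup_{v\ge0}\,(dv-R\log\cosh v)
 =\frac{R+d}2\log\Big(1+\frac dR\Big)+\frac{R-d}2\log\Big(1-\frac dR\Big).
\]
This function is convex and increasing, with $J(R)=R\log2$ and $d^2/(2R)\le J(d)\le d^2/R$. We call
\begin{equation}\label{eq:D}
 D=D(N,R)=\max\{d\in[0,R]:\ J(d)\le\tfrac12\log N\}
\end{equation}
the \textit{effective number of coders}. The next proposition shows that $J$ governs the change
between the Bernstein and Chebyshev bases in both directions. For $n=R$ and $l=d$, part (i) replaces
the exponent $d^2/R$ of \cite[Lemma 4.4]{VKVK} by $J(d)$.

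\begin{proposition}\label{prop:basis}
\begin{enumerate}
\item If $f=\sum_{j=0}^nb_jB_{n,j}$ has degree at most $l\le n$, then
\[
 |b_j|\le(n+1)\,\|f\|\,\sup_{v\ge0}e^{lv}(\cosh v)^{-n}.
\]
\item If $B_{R,j}(t)=\sum_{l=0}^Ra_lT_l(1-2t)$, then $|a_l|\le2e^{-J(l)}$.
\end{enumerate}
\end{proposition}

\begin{Proof}
For (i) we use Bernstein's classical bound: $|f(t)|\le\|f\|e^{lv}$ for complex $t$ with
$|t|+|1-t|=\cosh v$, $v\ge0$. Let $0<y<1$, $|z|=1$ and $\sigma=1-y+yz\ne0$, and put $t=yz/\sigma$. Then
\[
 \sum_jb_jB_{n,j}(y)z^j=\sigma^nf(t),\qquad |t|+|1-t|=1/|\sigma|.
\]
So Cauchy's estimate gives $|b_j|B_{n,j}(y)\le\|f\|\sup_ve^{lv}(\cosh v)^{-n}$. Integrate over $y$, using
$\int_0^1B_{n,j}=1/(n+1)$.

For (ii) put $t=\sin^2(z/2)$ with $z=u+iv$. Then $T_l(1-2t)=\cos lz$, and
$|B_{R,j}(t)|\le(|t|+|1-t|)^R=(\cosh v)^R$. The coefficient of $e^{-ilu}$ in this trigonometric
polynomial has modulus at least $|a_l|e^{lv}/2$. Thus $|a_l|\le2e^{-lv}(\cosh v)^R$ for all $v\ge0$.
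\end{Proof}

We come to the first main result.

\begin{theorem}\label{thm:sharp}
Let $N\to\infty$, and let $R\ge2$, $m\ge3$ and $p$ depend on $N$ in such a way that
\begin{equation}\label{eq:cond}
 \log\frac1\pmin=o(\log N),\qquad \frac{R\,\pmax}{1-\pmax}=o(\log N).
\end{equation}
Then
\[
 r(N,R,p)=\frac{1+o(1)}{2D^2}.
\]
In particular, under \eqref{eq:cond}:
\begin{enumerate}
\item If $R$ and $p$ are fixed, then $r(N,R,p)\to1/(2R^2)$.
\item $2R^2\,r(N,R,p)\to1$ if and only if $\liminf N^{1/R}\ge4$.
\item If $\log N=o(R)$, then $r(N,R,p)=(1+o(1))/(2R\log N)$.
\end{enumerate}
\end{theorem}

\begin{Proof}
By \eqref{eq:cond} the numbers $1/\pmin$, $m$ and $R$ are $N^{o(1)}$. Fix $0<\eps<1/2$ and let $N$ be
large.

\textit{Lower bound.} Let $d$ be the smallest integer in $[2,R]$ with $J(d)\ge\frac{1+\eps}2\log N$, or
$d=R$ if there is none. Then $d\le(1+2\eps)D$. This is clear if $D=R$. Otherwise
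$D\ge J(D)=\frac12\log N$, and convexity gives $d\le(1+\eps)D+1$.

In population $i$ let $t$ be drawn from $\nu_i$ with probability $1-\eps$, and uniformly from $[0,1]$
otherwise. Let $\gamma$ be independent of $t$ with law $p$. The means differ by $(1-\eps)/d^2$. As in
Proposition~\ref{prop:example} it suffices to compare the two laws of $\max(Z,1)$, and these coincide
if $d=R$.

Let $d<R$. The functional $f\mapsto\int f\,d(\nu_1-\nu_0)-f'(0)/d^2$ vanishes on $T_l(1-2t)$ for
$l\le d$, and has modulus at most $4R^2$ on it for $d<l\le R$. So
Proposition~\ref{prop:basis}(ii) yields, for $j\ge2$,
\[
 \Big|\int B_{R,j}\,d(\nu_1-\nu_0)\Big|\le8R^3e^{-J(d)}\le N^{-(1+\eps)/2+o(1)}.
\]
By summation a bound of the last form also holds for the difference of the probabilities of $Z\le1$.
Because of the uniform component, every value of $\max(Z,1)$ has probability at least $\eps/(R+1)$.
The $\chi^2$-divergence for one item is therefore at most $N^{-1-\eps+o(1)}$, and the total variation
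distance for $N$ items tends to $0$. Now \eqref{eq:lecam} gives $r\ge(1-\eps-o(1))/(2d^2)$.

\textit{Upper bound.} This time let $d\le R$ be the largest integer with
$J(d)\le\frac{1-\eps}2\log N$. Then $d\ge2$ and $d\ge(1-2\eps)D$. Indeed, if $d<R$, then
$d+1\ge J(d+1)\to\infty$, and $d+1>(1-\eps)D$ by convexity. With $h$ from \eqref{eq:h} write
\[
 f_c(y)=h\Big(\frac{y-p_c}{1-p_c}\Big)=\sum_{j=0}^{R-2}b_{c,j}B_{R-2,j}(y).
\]
For an item with ratings $X_1,\dots,X_R$, let $n_c$ count the category $c$ among $X_3,\dots,X_R$, and put
\[
 Y=\frac1{2d^2}+\sum_{c\in C}\ell_{c,c'}(\delta_{X_1})\,\ell_{c,c''}(\delta_{X_2})\,b_{c,n_c}.
\]
The three factors are independent, and $\E b_{c,n_c}=f_c(q_c)$, which is $h(t)$ for $c=\gamma$. By
\eqref{eq:square} and \eqref{eq:h},
\[
 \E Y=\frac1{2d^2}+t^2h(t)=t+\frac{T_d(1-2t)}{2d^2}.
\]

It remains to bound $Y$. Taylor's formula and $|T_d''|\le d^4$ on $[-1,1]$ give $\|h\|\le d^2$. Put
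$\omega=\pmax/(1-\pmax)$. For $0\le y\le1$ the argument of $h$ in $f_c$ lies in $[-\omega,1]$. Since
$1+2\omega\le\cosh(2\sqrt\omega)$, Bernstein's bound gives $\|f_c\|\le d^2e^{2d\sqrt\omega}$. Apply
Proposition~\ref{prop:basis}(i) with $n=R-2$ and $l=d-2$. As $\cosh v\le e^v$, it shows
$|b_{c,j}|\le R^3e^{2d\sqrt\omega+J(d)}$. The two linear forms are bounded by $1/\pmin$. Hence the
average of $Y$ over the items has root mean square error at most
\begin{equation}\label{eq:rmse}
 \frac1{2d^2}+\frac{mR^3}{\pmin^2\sqrt N}\,e^{2d\sqrt\omega+J(d)}.
\end{equation}
From $d^2\le2RJ(d)\le R\log N$ and \eqref{eq:cond} we get $d\sqrt\omega=o(\log N)$. So the second term
is at most $N^{-\eps/2+o(1)}=o(d^{-2})$.

Letting $\eps\to0$ proves the formula. Parts (i) to (iii) follow from \eqref{eq:D}, because $J(sR)/R$
is a fixed, continuous, strictly increasing function of $s\in[0,1]$, which equals $\log2$ at $s=1$ and
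is asymptotic to $s^2/2$ at $s=0$.
\end{Proof}

Condition \eqref{eq:cond} holds, for example, for uniform $p$ with $R\le m=N^{o(1)}$. The lower bound
used only $R=N^{o(1)}$, so in that range it is valid for every $p$.

If the scale is fixed and $R$ is much larger than $\log N$, guesses land on the true category so often
that the error is of larger order than $1/D^2$. The second main result covers this case as well.

\begin{theorem}\label{thm:rate}
Let $m\ge3$, $R\ge2$ and $N\ge\pmin^{-30}$. Put $L=\min(R,\lceil\log N\rceil)$ and
\[
 \rho=\Big(\sum_{c\in C}\min\big\{p_cRL,\ \sqrt{p_cRL^3}\big\}\Big)^{-1}.
\]
Then
\[
 \frac\rho{250}\le r(N,R,p)\le\frac{K\rho}{1-\pmax}.
\]
\end{theorem}

\begin{Proof}
Note that $N\ge3^{30}$. Define
\[
 w_c=\max\big\{L/R,\ \sqrt{p_cL/R}\big\}\le1,\qquad\lambda_c=L^2\rho/w_c.
\]
The definition of $\rho$ says that $\sum_c\lambda_cp_c=1$.

\textit{Lower bound.} Take $\nu_0,\nu_1$ with $d=L$. In population $i$ let $\gamma=c$ with probability
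$\lambda_cp_c$, and let $t=w_\gamma U/100$, where $U$ is independent of $\gamma$ with law $\nu_i$. The
means differ by $\Delta=\rho/100$. Expand
\[
 \big(p+t(\delta_c-p)\big)^{\otimes R}=\sum_{j=0}^Rt^jV_{c,j}.
\]
Here $V_{c,j}$ is a sum of $\binom Rj$ tensor products, each of $\ell_1$-norm at most $2^j$. Their
densities with respect to $p^{\otimes R}$ are orthogonal in $L^2(p^{\otimes R})$, with squared norm
$(1/p_c-1)^j$. For $j>L$ we have $\binom Rj\le(eR/L)^j$, and therefore
\[
 \|V_{c,j}\|_1\le\min\Big\{\tbinom Rj2^j,\ \tbinom Rj^{1/2}p_c^{-j/2}\Big\}\le(2e/w_c)^j.
\]
The two laws of the ratings of one item differ by
\[
 \sum_{j=0}^R\ \int u^j\,d(\nu_1-\nu_0)(u)\ \sum_{c\in C}\lambda_cp_c\Big(\frac{w_c}{100}\Big)^jV_{c,j}.
\]
The terms with $j=0$ and $2\le j\le L$ vanish by \eqref{eq:nu}. The term with $j=1$ vanishes because
$\lambda_cw_c$ is constant and $\sum_cp_c(\delta_c-p)=0$. The rest has norm at most
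$\sum_{L<j\le R}(e/50)^j$, which is zero if $L=R$ and at most $0.06/N$ otherwise. So $\alpha\le0.03$ in
\eqref{eq:lecam}.

Some $\lambda_c$ is at least $1$, so $\min_cw_c\le L^2\rho$. Also
$\max_cw_c\le\pmin^{-1/2}\min_cw_c$. Hence $t^*/\sqrt N\le\Delta L^2(\pmin N)^{-1/2}\le\Delta/100$, and
\eqref{eq:lecam} gives $r\ge\rho/250$.

\textit{Upper bound.} We again bound the root mean square error. If $L<32$, then $L=R$ and
$\rho=R^{-2}>32^{-2}$, so a constant estimator suffices. Let $L\ge32$ and $d=\lfloor L/16\rfloor$. For a
single item put $x_c=q_c-p_c=t(\delta_{c,\gamma}-p_c)$. Its positive part is
$x_c^+=(1-p_c)t\delta_{c,\gamma}$, so
\begin{equation}\label{eq:identity}
 t=\sum_{c\in C}\lambda_c\Big(\frac{x_c^+}{1-p_c}-x_c\Big).
\end{equation}
Only $x_c^+$ is difficult to estimate. Fix $c$, and abbreviate $x=x_c$, $w=w_c$, $W=640w$ and
$y=|x|/W$. Form four disjoint groups of $n=\lfloor R/4\rfloor\ge R/8$ coders. Let $\hat q^{(i)}$ be the
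vector of relative frequencies in group $i$, and $\hat x^{(i)}=\hat q^{(i)}_c-p_c$. Note that
$1/n\le W^2/\pmin$.

The first two groups give
\[
 Q=(1-p_c)^2\,\ell_{c,c'}(\hat q^{(1)})\,\ell_{c,c''}(\hat q^{(2)}),\qquad\E Q=(x^+)^2,
\]
by \eqref{eq:square}. Each linear form has a mean of modulus at most $|x|/\pmin$ and a variance at most
$1/(n\pmin^2)$. Thus $\|Q\|_2\le\pmin^{-3}W^2(1+y)^2$.

Within the third group form $d$ disjoint subgroups of size $\lfloor n/d\rfloor\ge R/L$. Their relative
frequencies give independent unbiased estimates $\xi_1,\dots,\xi_d$ of $x$, with
\[
 \E\xi_j^2\le x^2+(p_c+|x|)L/R\le x^2+w^2+|x|w\le W^2(1+y)^2.
\]
Write $h(u)=\sum_jh_ju^j$. The coefficients of $T_d(1-2u)$ alternate in sign, so
$\sum|h_j|\le T_d(3)\le6^d$. Therefore $H=\sum_jh_jW^{-j}\xi_1\cdots\xi_j$ satisfies $\E H=h(x/W)$ and
$\|H\|_2\le6^d(1+y)^{d-2}$.

The fourth group selects one of three estimates of $x^+$:
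\[
 A=\begin{cases}
 \hat x^{(3)}&\text{if }\hat x^{(4)}>W/2,\\
 QH/W&\text{if }|\hat x^{(4)}|\le W/2,\\
 0&\text{if }\hat x^{(4)}<-W/2.
 \end{cases}
\]
Each of the three is independent of $\hat x^{(4)}$, and its $L^2$-distance from $x^+$ is at most
$G=2\pmin^{-3}W(6(1+y))^d$.

Let $z=\frac12\max(W,|x|)\ge160w(1+y)$, and let $F$ be the event $|\hat x^{(4)}-x|\ge z$. We have
$2q_c+z\le2p_c+5z\le7zwR/L$. So Bernstein's tail inequality gives
\[
 \Prob(F)\le2\exp\Big(-\frac{nz^2}{2q_c+z}\Big)\le2e^{-2L(1+y)}.
\]
If $L=R$, then $w=1$ and $F$ is empty. Otherwise $e^{-L}\le1/N$. In both cases
$\Prob(F)\le2N^{-1}e^{-L(1+y)}$. As $(6(1+y))^{2d}\le e^{4d(1+y)}\le e^{L(1+y)}$, we obtain
\[
 \E\big[(A-x^+)^2\,1_F\big]\le G^2\,\Prob(F)\le8\pmin^{-6}W^2/N.
\]
Outside $F$ the first estimate is selected only if $x>0$, and the third only if $x<0$. Both are then
unbiased, with variance at most $1/n$. The second is selected only if $y\le1$. Its mean is
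$(x^+)^2h(x/W)/W$, so by \eqref{eq:h} its bias is then at most $\delta_{c,\gamma}W/d^2$. Its $L^2$-error
is at most $2\pmin^{-3}W12^d$, where $12^d\le(eN)^{1/6}$. Altogether
\[
 |\E A-x^+|\le\delta_{c,\gamma}\frac W{d^2}+\frac{3W}{\pmin^3\sqrt N},\qquad
 \|A-x^+\|_2\le\frac{4WN^{1/6}}{\pmin^3}.
\]

For every $c$ replace $x_c^+$ by $A$ and $x_c$ by $\hat x^{(1)}$ in \eqref{eq:identity}, and average over
the items. We have $\lambda_cW=640L^2\rho$ and $d\ge L/32$, and both $m$ and $1/(1-p_c)$ are at most
$1/\pmin$. Since the items are rated independently, the root mean square error is at most
\[
 K\rho\Big(\frac1{1-\pmax}+\pmin^{-5}L^2N^{-1/3}\Big).
\]
The last summand is bounded, because $\pmin^{-5}\le N^{1/6}$.
\end{Proof}

For uniform $p$ the quantity $\rho$ has the order displayed in the abstract. In the range of the
theorem, further categories therefore reduce the error by a factor of order $\sqrt m$, until $m$
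reaches $R/\log N$. Beyond this point they do not change its order.

So far the estimators use $p$. To remove this dependence we need to know that $p$ is a stable function
of the expected fourfold coincidences $M=\frac1N\sum_kq_k^{\otimes4}$.

\begin{proposition}\label{prop:stable}
Let $m\ge3$. If two $\eta$-regular models have the \textit{a priori} distributions $p,p'$ and the
coincidences $M,M'$, then
\[
 \max_c|p'_c/p_c-1|\le2\eta^{-7}\|M-M'\|_\infty.
\]
\end{proposition}

\begin{Proof}
Put $s_c=p'_c/p_c$, and name three distinct categories $1,2,3$ so that $s_1$ is the largest and $s_3$
the smallest of all ratios. Write $[ab]=p_bq_a-p_aq_b$ and $[ab]'=p'_bq_a-p'_aq_b$, and consider the
quartic form
\[
 \Psi(q)=[13]\,[23]\,[12]'\,[23]'.
\]
The moduli of its coefficients sum to at most $1$.

For an item of the first model, $[13][23]=t^2p_1p_2\delta_{3,\gamma}$. If $\gamma=3$, then
$[12]'=-(1-t)p_1p_2(s_1-s_2)$ and $[23]'\le-tp'_2$. Hence
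$\Psi(q)\ge\eta^5(s_1-s_2)\,t^3(1-t)\,\delta_{3,\gamma}$.

For an item of the second model, $[12]'[23]'=-t^2p'_1p'_3\delta_{2,\gamma}$. If $\gamma=2$, then $[13]$
and $[23]$ are nonnegative. Hence $\Psi(q)\le0$.

Averaging over the items of each model and using \eqref{eq:regular} gives
$\eta^6(s_1-s_2)\le\|M-M'\|_\infty$. Exchanging the two models, and the names $1$ and $3$, gives the
same bound for $\eta^6(1/s_3-1/s_2)$. The assertion follows, since $s_3\le1\le s_1$ and $s_2\le1/\eta$.
\end{Proof}

\begin{theorem}\label{thm:unknown}
Let $m\ge3$ and $4\le R\le N$. There are estimators which use $\eta$ but not $p$, and which satisfy the
following bounds for all $\eta$-regular models with \textit{a priori} distribution $p$.
\begin{enumerate}
\item Let $\eps>0$ be given. If \eqref{eq:cond} holds and $\log(1/\eta)=o(\log N)$, then
$\E|\hat\beta-\bar\beta|\le(1+\eps)/(2D^2)$ for all large $N$.
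\item If $N\ge\eta^{-200}$, then $\E|\hat\beta-\bar\beta|\le K\rho/(1-\pmax)$.
\end{enumerate}
\end{theorem}

\begin{Proof}
Let $N_0\le\eta N/4$ be a positive integer and $0<\zeta\le1$. Divide the items into blocks of sizes
between $N_0$ and $2N_0$. We estimate the mean reliability of each block and take the weighted average,
so it suffices to treat one block.

The items outside the block number at least $N/2$ and form an $\eta/2$-regular model. Estimate its
coincidences $M$ by the average $\hat M$ of $\hat q^{(1)}\otimes\dots\otimes\hat q^{(4)}$ over these
items, with four groups of coders as before. For independent variables with values in $[0,1]$, the
variance of the product is at most the sum of the variances. Hence
$\E\|\hat M-M\|_\infty^2\le16m^4/(NR)$.

In the compact set of $\eta/2$-regular models on these items, choose one whose coincidences are closest
to $\hat M$, and call its \textit{a priori} distribution $\hat p$. By Proposition~\ref{prop:stable},
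$m\le1/\eta$ and Markov's inequality,
\begin{equation}\label{eq:good}
 \max_c|\hat p_c/p_c-1|^2\le\frac\zeta{N_0R}
\end{equation}
except with probability at most $K\eta^{-18}N_0/(\zeta N)$.

Apply to the block the estimator of Theorem~\ref{thm:sharp} or \ref{thm:rate} with $\hat p$ in place of
$p$, truncated to $[0,1]$. The ratings in the block are independent of $\hat p$, so we may condition on a
value of $\hat p$ which satisfies \eqref{eq:good}. Then $p/2\le\hat p\le2p$. Replacing $p$ by $\hat p$ in
\eqref{eq:model} leaves the block mean unchanged. For one rating, the $\chi^2$-divergence of the true law
from the modified one is at most
\[
 \sum_c(p_c-\hat p_c)^2/\hat p_c\le2\zeta/(N_0R).
\]
So the likelihood ratio of the block has second moment at most $e^{4\zeta}$, and the Cauchy--Schwarz
inequality yields
\begin{equation}\label{eq:transfer}
 \E|\hat\beta-\bar\beta|\le e^{2\zeta}s+\frac{K\eta^{-18}N_0}{\zeta N}.
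\end{equation}
Here $s$ is the largest root mean square error of the chosen estimator for $N_0$ to $2N_0$ items and a
known distribution $p'$ with $p/2\le p'\le2p$. Such $p'$ also satisfy $1-p'_c\ge(1-p_c)/2$.

For (i) take a small fixed $\zeta$ and $N_0=\lceil N^{1-\zeta}\rceil$, and use the estimator of
Theorem~\ref{thm:sharp} with $\zeta$ in place of its $\eps$. By convexity $D(N_0,R)\ge(1-\zeta)D$. So
\eqref{eq:rmse} gives $2D^2s\le(1-2\zeta)^{-2}(1-\zeta)^{-2}+o(1)$. The last term of \eqref{eq:transfer} is
$N^{-\zeta+o(1)}=o(D^{-2})$. It remains to choose $\zeta$ small in terms of $\eps$.

For (ii) take $\zeta=1$ and $N_0=\lceil N^{1/4}\rceil$. As $\eta\le1/3$, we have
$N_0\ge\eta^{-50}\ge(\eta/2)^{-30}$, so Theorem~\ref{thm:rate} applies to the block. Passing to the block
reduces $L$ by a factor of at most $4$, whence $s\le K\rho/(1-\pmax)$. The last term of
\eqref{eq:transfer} is at most $KN^{-0.66}$. This is at most $K\rho$, since $\rho\ge(mRL^3)^{-1/2}$,
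$m\le N^{1/200}$ and $R\le N$.
\end{Proof}

Regularity does not make the problem easier. Given $p$ with $\pmin\ge\eta$, reserve $\lceil16\eta N\rceil$
items of reliability $1/2$ in every category, and leave the other $N'$ items free. All these models are
$\eta$-regular, so the minimax error over regular models is at least $(N'/N)\,r(N',R,p)$. Hence the
constant in (i) is optimal if $m\eta\to0$. The order in (ii) is optimal if $m\eta\le1/64$ and $\pmax$ is
bounded away from $1$. We have not tried to reduce the exponents $30$ and $200$, and the results which
contain them should be read as statements about large $N$.

The assumption $m\ge3$ cannot be dropped. For $p=(\frac12,\frac12)$ we have $t=|2q_c-1|$. By the known
duality between moment matching and approximation \cite{LNS,CL}, $r(N,R,p)$ then tends to the error of
best uniform approximation of $|x|$ on $[-1,1]$ by polynomials of degree $R$. This error is asymptotic to
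$0.2801\ldots/R$ \cite{Bernstein,VC}. Combining categories leaves every $\beta_k$ unchanged
\cite[Proposition 5]{Schuster}. But combining them into two halves of equal \textit{a priori} probability
raises the limiting error from $1/(2R^2)$ to order $1/R$.

\section{Numerical Examples}

The values in this section are computed from the formulae above. In all populations the true category is
independent of the reliability and has the law $p$.

For two coders, Proposition~\ref{prop:example} compares a population in which every item has reliability
$1/2$ with one in which a quarter of the items have reliability $1$ and the rest have reliability $0$.
The first satisfies the assumptions of \cite{Schuster}. So for $m\ge3$ the two-coder formula given there
returns $1/2$ for both, although the second has mean $1/4$.

For three coders the two populations have the following shares of items.
\begin{center}
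\begin{tabular}{c|cccc|ccc}
 & $t=0$ & $t=1/4$ & $t=3/4$ & $t=1$ & $\E t$ & $\E t^2$ & $\E t^3$\\\hline
$\nu_0$ & $19/27$ & $0$ & $8/27$ & $0$ & $2/9$ & $1/6$ & $1/8$\\
$\nu_1$ & $0$ & $8/9$ & $0$ & $1/9$ & $1/3$ & $1/6$ & $1/8$
\end{tabular}
\end{center}
These means are low, but the ambiguity persists in proportion to the share of such items. If $80\,\%$ of
the items are recognized with certainty and the rest come from one of the two rows, the mean
reliabilities are $0.844$ and $0.867$, and three coders still cannot tell which is correct.

With $p$ known and at least three categories, the limiting error is $0.125$ for two coders, $0.056$ for
three and $0.02$ for five. An error of $0.01$ requires eight coders, whereas a binary scale with uniform
guessing requires about $28$. Finally, under \eqref{eq:cond} and for large $R$, the error with $N=2^R$
items is about $1.64$ times its limit, and with $N=3^R$ items about $1.14$ times. From $4^R$ items on,
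only additional coders improve it to first order.

\end{document}
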